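# Pure Exploration with Many Correct Answers: The Price of a Fixed Budget is $\log^2 K$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider pure exploration in stochastic $K$-armed bandits under a fixed budget, for an arbitrary question that may have many correct answers. This is the usual situation in constrained problems once a tolerance is allowed. We ask which instance-dependent error exponents a single algorithm can attain. A change of measure gives a necessary condition: every possible estimate of the instance must admit a *certificate*, consisting of an answer and a sampling allocation that supports it. We propose an algorithm, Certified-SR, that runs Successive Rejects on certificates instead of arms and requires only attribute estimators that concentrate. For Gaussian arms, it attains every exponent allowed by the necessary condition up to a factor $(1+o(1))\log^2K$. We prove that this factor is optimal, including its leading constant. Consequently, the largest possible ratio between the minimax fixed confidence and fixed budget rates is $(1+o(1))\log^2K$. For a finite model class $\mathcal M$, which covers constrained episodic reinforcement learning, the factor becomes $O((\log\log|\mathcal M|)^2)$.

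## 1 Introduction

In a pure exploration multi-armed bandit (MAB) problem, a learner samples $K$ unknown distributions and then answers a question about them. With a budget of $T$ samples, the probability of a wrong answer typically decays exponentially in $T$. The basic problem is to find the best decay rate, or *error exponent*. In applications, the question often involves several attributes of each arm. An investor, for example, seeks a high return subject to a limit on risk. Faizal and Nair (2022) studied this problem for general attributes. They gave an algorithm for finding the unique best feasible arm and a lower bound for two arms, and they named $K$-armed lower bounds and constrained reinforcement learning as open directions.

Most constrained problems do not have a unique correct answer. An optimal portfolio or policy usually lies on the constraint boundary, so it can only be found up to a tolerance. Many answers are then acceptable. The user may also care more about some errors than others, and may want a serious constraint violation to be far less likely than a small loss of return.

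In the fixed confidence setting, where only the expected number of samples is controlled, Degenne and Koolen (2019) gave one formula and one algorithm for problems with multiple correct answers. To our knowledge, there is no comparable theory for a fixed budget. Here no algorithm is best on all instances, so one must ask which *functions* of the instance can be attained as exponents. For best arm identification, the change of measure bound answers this within a factor of two (Komiyama, Jang, and Honda 2025). With many correct answers, fixed budget and fixed confidence rates can differ by an unbounded factor (Gong and Sellke 2023). The only evident general bound on the loss is the factor $K$ given by uniform sampling.

In this paper, we determine this loss.

- For Gaussian arms, any question, and any instance-dependent target, the change of measure bound is attainable up to a factor $(1+o(1))\log^2K$ (Theorems 1 and 3). The algorithm has a finite budget guarantee, and it applies to arbitrary attributes whose estimators concentrate.
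- The factor is optimal, including the constant $1$ (Theorem 2). If each instance has at most $m$ correct answers, its order improves to $\log^2\min(2m,K)$, which is also optimal (Theorem 5).
- For finite model classes, the dependence on the number of arms is replaced by $(\log\log|\mathcal M|)^2$ (Theorem 9).

The difficulty is that answers cannot be combined by voting, since every vote may go to a different correct answer. Nor can the quality of a given answer be estimated cheaply in general. We therefore attach to each candidate answer the estimate that produced it and an allocation that supports it. The misfit of that estimate under that allocation bounds the loss of the answer, and this misfit can be measured directly. Candidates can then be eliminated as if they were arms.

Section 2 sets up the problem, and Section 3 gives the lower bounds. Section 4 presents and analyses Certified-SR. Section 5 applies the results to constrained bandits and reinforcement learning, and Section 6 concludes. The longer proofs are in the appendices.

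**Related literature:** Successive Rejects (SR) is due to Audibert, Bubeck, and Munos (2010), and the halving schedule to Karnin, Koren, and Somekh (2013). Carpentier and Locatelli (2016), Degenne (2023) and Goldberger (2026) show that fixed budget algorithms cannot match an oracle on all instances. Particular constrained problems are treated by Tang et al. (2024), Bian and Tan (2025), and Mukherjee and Moharir (2026).

Two lines of work are closest to ours. The first concerns unique answers. Komiyama, Tsuchiya, and Honda (2022) proved the change of measure bound for best arm identification and described the optimal rate by a dynamic game. Degenne (2023) extended the bound to other tasks, and Komiyama, Jang, and Honda (2025) proved the factor of two mentioned above. Theorem 1 extends this bound, and the first stage of our algorithm adapts the delayed tracking of Komiyama, Tsuchiya, and Honda.

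The second line concerns one specific task: finding a good coin in an infinite reservoir. Grossman and Moshkovitz (2016) proposed an algorithm with failure probability $\exp(-\Omega(T/\log^2T))$. Gong and Sellke (2023) proved that this rate is optimal and found the constant. The squared logarithm comes from this work, as does the idea of degrading an arm gradually while it is sampled. We show that the same phenomenon governs the worst case over all pure exploration problems.

Balagopalan et al. (2026) convert fixed confidence algorithms to fixed budget ones. Their conversion needs a high probability bound on the stopping time, and with its default tuning it loses a factor $\log T$ in the exponent. In Section 5, we generate candidates by online estimation as in Foster et al. (2021), using a tempered posterior (Zhang 2006).

## 2 Problem formulation

There are $K\ge2$ arms with distributions in a class $\mathcal C$. The instance $\nu=(\nu(1),\dots,\nu(K))$ belongs to a known set $\mathcal M\subseteq\mathcal C^K$. The learner makes at most $T$ adaptively chosen pulls and returns an answer $\hat a$ from a compact metric space $\mathcal A$, such as a finite set or a simplex. An algorithm specifies a possibly randomized procedure for each $T$. Logarithms are natural.

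A *target* is a function $r:\mathcal M\times\mathcal A\to[0,\infty)$ that is lower semicontinuous in the answer. An algorithm *attains* $r$ if, for all $\nu\in\mathcal M$ and $x\ge0$,
$$\liminf_{T\to\infty}-\frac1T\log\mathbb P_\nu\big(r(\nu,\hat a)>x\big)\ge x .$$
The main example is
$$r(\nu,a)=R(\nu)\,\mathbf 1\{a\notin J(\nu)\},\tag{1}$$
where $J(\nu)$ is a closed set of correct answers. Attaining (1) means that the error exponent $\liminf_T-\frac1T\log\mathbb P_\nu(\hat a\notin J(\nu))$ is at least $R(\nu)$ on every instance.

Each $G\in\mathcal C$ has an attribute vector $\mu(G)$ in a separable normed space $E$. We write $\mu(i)=\mu(\nu(i))$ and $\mu=\mu(\nu)\in E^K$. Set $\gamma=1$ if the norm comes from an inner product, and $\gamma=3$ otherwise.

For each $n$, we are given an estimator $\hat\mu_n$ that uses $n$ independent samples and takes values in a Borel set $\Theta\subseteq E$. Our upper bound assumes that, for some $b>0$,
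$$\mathbb E\exp\big(\theta n\|\hat\mu_n-\mu(G)\|^2\big)\le(1-\theta)^{-b}\qquad(G\in\mathcal C,\ n\ge1,\ 0\le\theta<1).\tag{2}$$
Our lower bound assumes that, for some $\kappa>0$, each $y\in\Theta$ has an associated distribution $G_y$, not necessarily in $\mathcal C$, with
$$\mathrm{KL}(G_y,G)\le\kappa\|y-\mu(G)\|^2\qquad(G\in\mathcal C).\tag{3}$$

We have three examples in mind.

**(a) General attributes.** Suppose that $d$ real attributes have estimators with $\mathbb P(|\hat\mu_{j,n}-\mu_j|\ge\Delta)\le2e^{-a_jn\Delta^2}$, as in Faizal and Nair (2022). Take $\|z\|=\max_j\sqrt{a_j}|z_j|$. Then $n\|\hat\mu_n-\mu(G)\|^2$ is stochastically smaller than $\log(2d)$ plus a standard exponential variable. Since $e^\theta\le1/(1-\theta)$, condition (2) holds with $b=1+\log(2d)$.

**(b) Gaussian arms.** The arms are Gaussian with covariance $\mathrm{diag}(1/(2a_1),\dots,1/(2a_d))$, the attributes are the means, and $\|z\|^2=\sum_ja_jz_j^2$. Sample means satisfy (2) and (3) with $\Theta=\mathbb R^d$, $b=d/2$ and $\gamma=\kappa=1$. By *scalar Gaussian arms* we mean $d=a_1=1$.

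**(c) Finite sample spaces.** Let $\mu(G)$ be the vector of square roots of the $d$ outcome probabilities, with the Euclidean norm. Every attribute is a function of $\mu(G)$. The empirical distribution $\hat G$ satisfies $\mathbb Ee^{\theta n\mathrm{KL}(\hat G,G)}\le(1-\theta)^{-(d-1)}$ (Agrawal 2020). Also, by Birgé and Massart (1998),
$$\int(\sqrt{dG'}-\sqrt{dG})^2\le\mathrm{KL}(G',G)\le\Big(2+\log\Big\|\frac{dG'}{dG}\Big\|_\infty\Big)\int(\sqrt{dG'}-\sqrt{dG})^2.\tag{4}$$
So (2) holds with $b=d-1$. If all outcome probabilities in $\mathcal C$ are at least $e^{-V}$, then (3) holds with $\kappa=2+V$.

Finally, we define certificates. An *allocation* is a probability vector $w$ on $[K]$. For $z\in E^K$, let $\|z\|_w^2=\sum_iw(i)\|z(i)\|^2$. A *certificate* for $r$ at $\lambda\in\Theta^K$ is a pair $(w,a)$ such that
$$r(\nu,a)\le\|\lambda-\mu(\nu)\|_w^2\qquad\text{for all }\nu\in\mathcal M.\tag{5}$$
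In words, every instance on which $a$ is a bad answer looks different from $\lambda$ under the allocation $w$. The target is *certifiable* if it has a certificate at every $\lambda\in\Theta^K$.

The triples $(\lambda,w,a)$ satisfying (5) form a closed set, and $(w,a)$ ranges over a compact metric space. By the Kuratowski–Ryll-Nardzewski selection theorem, a certifiable target therefore has a Borel choice of certificates $(w(\lambda),a(\lambda))$.

## 3 Lower bound

Our first bound says that certificates are necessary.

**Theorem 1.** *Assume (3). If some algorithm attains $r$, then $r/\kappa$ is certifiable.*

The proof is in Appendix A. It runs the algorithm on arms described by $\lambda$ and reads a certificate off its typical behaviour. The vector $\lambda$ need not describe an instance in $\mathcal M$.

Theorem 1 compares the true instance with a stationary one. Our second bound uses arms whose means drift as they are pulled, and it can be much stronger.

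**Theorem 2.** *Fix $\epsilon\in(0,1)$, and let $\mathcal M$ consist of all instances with $K$ scalar Gaussian arms. For all large $K$, there are a finite answer set and nonempty sets $J(\nu)$ of correct answers such that:*

1. *the target $(1-\epsilon)\mathbf 1\{a\notin J(\nu)\}$ is certifiable;*
2. *every algorithm has error exponent at most $(1+\epsilon)/\log^2K$ on some instance.*

The proof is also in Appendix A, but the source of $\log^2K$ is easy to describe. Suppose the mean of an arm moves by one unit, linearly in the logarithm of its pull count, while that count grows from about $T/K$ to $T/\mathrm{polylog}\,K$. The movement is spread over about $\log K$ scales. At any moment, the history of the arm is therefore within about $1/\log K$ of a constant in root mean square. A stationary arm imitates this history at a cost of about $1/\log^2K$ per sample in relative entropy.

## 4 The Certified-SR algorithm

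We now show that no problem has a larger gap, to leading order, than the one in Theorem 2.

**Algorithm description:** The first stage proposes $N$ candidates, each an estimate together with its certificate. The second stage eliminates candidates in $\ell$ phases, according to a schedule
$$N=m_1>m_2>\dots>m_\ell=2,\qquad m_{\ell+1}=1 .$$
We take $N=K$ unless stated otherwise. Define
$$\Lambda=1+\sum_{k=2}^{\ell}\Big(1-\frac{m_k}{m_{k-1}}\Big),\qquad\Lambda'=2+\sum_{k=2}^{\ell}\Big(\frac{m_{k-1}}{m_k}-1\Big),$$
$$B=\sqrt\Lambda\,\big(1+\gamma\sqrt{\Lambda'}\big),\qquad P=(2+B)^2,\qquad D=K+N+K\ell .$$
For $T>D$, the two stages receive the budgets
$$T_0=\frac{2(T-D)}{2+B},\qquad T_1=\frac{B(T-D)}{2+B}.$$
A *batch* of size $n$ consists of $n$ new pulls of one arm. Its estimate is computed from those pulls alone.

> **Algorithm 1: Certified-SR**
>
> *Stage 1.* Let $n=\lceil T_0/(2N)\rceil$. For each arm $i$, take a batch of size $n$, call its estimate $\lambda(i)$, and set $c(i)=0$. For $s=1,\dots,N$:
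>
> 1. Record the candidate $(\lambda_s,w_s,a_s)=(\lambda,w(\lambda),a(\lambda))$, and add $w_s$ to $c$.
> 2. For each arm with $c(i)\ge1$, take a batch of size $n$, replace $\lambda(i)$ by its estimate, and reset $c(i)$ to $0$.
>
> *Stage 2.* Let $A_1=[N]$, $n_0=0$ and $n_k=T_1/(\Lambda m_k)$. For $k=1,\dots,\ell$:
>
> 1. From each arm $i$, take a batch of size $\lceil(n_k-n_{k-1})\sum_{s\in A_k}w_s(i)\rceil$. Call its estimate $y_k(i)$, with $y_k(i)=0$ if the batch is empty.
> 2. Let $\bar y_k=\frac1{n_k}\sum_{j\le k}(n_j-n_{j-1})y_j$.
> 3. Let $A_{k+1}$ consist of the $m_{k+1}$ candidates in $A_k$ with the smallest scores $\|\lambda_s-\bar y_k\|_{w_s}$, breaking ties by index.
>
> Return the answer of the last surviving candidate.

The counters receive total weight $N$, and each refresh consumes at least one unit. So Stage 1 takes at most $K+N\le2N$ batches and $T_0+K+N$ pulls. Stage 2 makes at most $\sum_km_k(n_k-n_{k-1})+K\ell=T_1+K\ell$ pulls. The budget is respected, and there are at most $D$ batches.

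*Remark:* The question being asked enters only through the $N$ evaluations of $(w(\cdot),a(\cdot))$. This map may be discontinuous, and the sets of correct answers need not be convex.

For the SR schedule $m_k=N+1-k$, we have $\Lambda=\frac12+\sum_{j=2}^N\frac1j$ and $\Lambda'=2+\sum_{j=2}^{N-1}\frac1j$. We write $P_N$ for the resulting value of $P$, so that
$$P_N=(\gamma^2+o(1))\log^2N .$$
The halving schedule $m_{k+1}=\lceil m_k/2\rceil$ has $\ell=\lceil\log_2N\rceil$, $\Lambda\le(\ell+1)/2$ and $\Lambda'\le\ell+1$.

**Performance evaluation:** The following is our main result.

**Theorem 3.** *Assume (2), and let $r$ be certifiable. For all $T>D$, $\nu\in\mathcal M$, $x\ge0$ and $\theta\in[0,1)$, Certified-SR satisfies*
$$\mathbb P_\nu\big(r(\nu,\hat a)\ge x\big)\le(1-\theta)^{-bD}\exp\Big(-\frac{\theta(T-D)x}{P}\Big).$$
*In particular, with the SR schedule it attains $r/P_K$.*

We note three consequences.

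- For Gaussian arms, every attainable target is certifiable, and every certifiable target is attainable after division by $(1+o(1))\log^2K$. By Theorem 2, this factor is optimal.
- Under (2) and (3), if any algorithm attains $r$, then Certified-SR attains $r/(\kappa P_K)$.
- With the halving schedule and $\theta=1/2$, we have $P=O(\log^2K)$ and a prefactor $e^{O(bK\log K)}$. The exponent therefore takes effect once $\log(1/\delta)$ is of order $bK\log K$, where $\delta$ is the desired error probability.

These results also compare the two classical settings. Consider all instances with scalar Gaussian arms, and a finite answer set. Define
$$\Gamma(\lambda)=\max_a\max_w\inf_{\nu:\,a\notin J(\nu)}\|\lambda-\mu(\nu)\|_w^2 .$$
Degenne and Koolen (2019) show that the optimal expected number of pulls for error probability $\delta\to0$ is $(1+o(1))\log(1/\delta)/\Gamma(\lambda)$ on the instance with means $\lambda$. Thus $R_{\rm FC}=\inf_\lambda\Gamma(\lambda)$ is the minimax fixed confidence rate. Let $R_{\rm FB}$ be the supremum of the error exponents that a fixed budget algorithm can guarantee on all instances.

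**Corollary 4.** *Every such problem satisfies $R_{\rm FC}/P_K\le R_{\rm FB}\le R_{\rm FC}$. Over problems with $0<R_{\rm FC}<\infty$,*
$$\sup\frac{R_{\rm FC}}{R_{\rm FB}}=(1+o(1))\log^2K .$$

*Proof.* The target (1) with constant $R$ is certifiable exactly when $R\le R_{\rm FC}$. Apply Theorems 1, 2 and 3. ∎

The loss is caused by the number of correct answers, as the next result shows.

**Theorem 5.** *Assume (2). If the target (1) is certifiable and $|J(\nu)|\le m$ for all $\nu$, then $r/(4P_{4m})$ is attainable.*

The proof is in Appendix B, and Section 5 shows that the order $\log^2m$ is optimal for $m\le K$. The case $m=1$ includes the problem of Faizal and Nair. For their Gaussian class, Theorem 1 is therefore a $K$-armed lower bound that describes the attainable exponents up to a universal constant.

**Proof of Theorem 3:** Fix $\nu$. Define the *energy* of a batch to be its size times the squared norm of its estimation error. Let $Z$ be the total energy, and let $Z_0$ be the energy of Stage 1. Each batch uses new samples, and its arm and size are determined by the past. Applying (2) conditionally to at most $D$ batches gives
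$$\mathbb Ee^{\theta Z}\le(1-\theta)^{-bD}.\tag{6}$$

The rest of the argument uses two deterministic lemmas, proved in Appendix B. The first says that the candidates fit well on average.

**Lemma 6.** *Stage 1 satisfies $\frac1N\sum_{s=1}^N\|\lambda_s-\mu\|_{w_s}^2\le4Z_0/T_0$.*

The second says that the survivor is not much worse than the average. We state it for general scores.

**Lemma 7.** *Let $f_s:E^K\to\mathbb R$ satisfy $|f_s(y)-f_s(y')|\le\|y-y'\|_{w_s}$, and let $\mu,y_1,\dots,y_\ell\in E^K$ be arbitrary. Suppose each $A_{k+1}$ consists of $m_{k+1}$ members of $A_k$ with the smallest values of $f_s(\bar y_k)$, with any tie-breaking. Then the survivor $s^*$ satisfies*
$$f_{s^*}(\mu)\le\frac1N\sum_{s=1}^Nf_s(\mu)+B\sqrt{\frac{Z_1}{T_1}},\qquad Z_1=\sum_{k=1}^{\ell}(n_k-n_{k-1})\sum_{s\in A_k}\|y_k-\mu\|_{w_s}^2 .$$

By the choice of batch sizes, $Z_1$ is at most the energy of Stage 2. Hence $Z_0+Z_1\le Z$. Take $f_s(y)=\|\lambda_s-y\|_{w_s}$. The certificate property (5), the two lemmas and the Cauchy–Schwarz inequality give
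$$\sqrt{r(\nu,\hat a)}\le f_{s^*}(\mu)\le2\sqrt{\frac{Z_0}{T_0}}+B\sqrt{\frac{Z_1}{T_1}}\le\sqrt{\Big(\frac4{T_0}+\frac{B^2}{T_1}\Big)Z}=\sqrt{\frac{PZ}{T-D}} .\tag{7}$$
Markov's inequality and (6) yield the stated bound. Letting $T\to\infty$ and then $\theta\to1$ shows that $r/P$ is attained. ∎

## 5 Applications

**Constrained bandits:** In example (a) or (b), suppose we wish to minimize $\mu_1$ subject to $\mu_j\le\tau_j$ for $2\le j\le d$. The learner returns an arm, or the flag $\bot$ to declare the instance infeasible. Define the violation and the objective of arm $i$ by
$$v(i)=\max_{j\ge2}\sqrt{a_j}\,(\mu_j(i)-\tau_j),\qquad u(i)=\sqrt{a_1}\,\mu_1(i).$$
Arm $k$ is feasible and better than arm $a$ with margin $g(k,a)=\min\{-v(k),\,u(a)-u(k)\}_+$. Set $g(k,\bot)=(-v(k))_+$ and $v(\bot)=0$.

**Theorem 8.** *(i) The following target is certifiable, so Certified-SR attains $r/P_K$:*
$$r(\nu,a)=\frac14\max\Big\{v(a)_+^2,\ \frac1K\sum_kg(k,a)^2\Big\}.$$

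*(ii) Call it a gross error to return an arm with $v\ge\epsilon$, or to return $\bot$ when at least half of the arms have $v\le-\epsilon$. For Gaussian arms, the best exponent of gross error that can be guaranteed on all instances lies between $(\frac18-o(1))\epsilon^2/\log^2K$ and $(4+o(1))\epsilon^2/\log^2K$.*

Thus one algorithm makes a violation of size $\epsilon$ have exponent $\Omega(\epsilon^2/\log^2K)$, for all $\epsilon$ at once and whatever the gaps between the arms, while also controlling suboptimality. Part (ii) is a finite-armed counterpart of the result of Gong and Sellke (2023). Applied to $m-1$ of the arms, it shows that Theorem 5 has the right order.

*Proof.* Fix $\lambda$ and put $e_k=\|\lambda(k)-\mu(k)\|$. Both $v$ and $u$ are 1-Lipschitz in the attribute vector. If no arm is feasible under $\lambda$, choose $\bot$ and the uniform allocation. Then $g(k,\bot)\le e_k$, which gives (5).

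Otherwise let $a$ be a best feasible arm under $\lambda$. Let $w$ put mass $1/2$ on $a$ and spread mass $1/2$ uniformly over all arms. Then $v(a)_+^2\le e_a^2\le2\|\lambda-\mu\|_w^2$. Under $\lambda$, each arm $k$ is infeasible or no better than $a$, so $g(k,a)\le e_a+e_k$. Hence
$$\frac1K\sum_kg(k,a)^2\le2e_a^2+\frac2K\sum_ke_k^2=4\|\lambda-\mu\|_w^2 .$$
This proves (i). A gross error implies $r\ge\epsilon^2/8$, which gives the first bound in (ii). The second is proved in Appendix A. ∎

**Constrained reinforcement learning:** Given a simulator, a finite Markov decision process with finitely many reward and cost values falls under example (c), with one arm per state–action pair. Without a simulator, the arms are policies and a pull returns one episode. In both cases the answer may be a randomized policy, and correctness may be defined by expected costs, chance constraints or risk measures.

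The number of policies is typically exponential, so we now remove the dependence on $K$. Let $\mathcal M$ be any finite set of at least two instances. We no longer assume (2) or (3). Write $H^2(G,G')=1-\int\sqrt{dG\,dG'}$. Call $r$ *Hellinger certifiable* if, for every mixture $\lambda(i)=\sum_{\nu\in\mathcal M}\pi(\nu)\nu(i)$, there is a pair $(w,a)$ with
$$r(\nu,a)\le\sum_iw(i)H^2(\lambda(i),\nu(i))\qquad\text{for all }\nu\in\mathcal M .$$

**Theorem 9.** *Let $L_{\mathcal M}=1+\lceil\log_2\lceil32\log(2|\mathcal M|)\rceil\rceil$.*

*(i) If $r$ is Hellinger certifiable, some algorithm satisfies, for all $T>L_{\mathcal M}$, $\nu\in\mathcal M$ and $x>0$,*
$$\mathbb P_\nu\big(r(\nu,\hat a)\ge x\big)\le(4|\mathcal M|)^{L_{\mathcal M}/2}\exp\Big(-\frac{(T-L_{\mathcal M})x}{8L_{\mathcal M}^2}\Big).$$

*(ii) Suppose $d\nu(i)/d\nu'(i)\le e^V$ for all $\nu,\nu'\in\mathcal M$ and all $i$. If $r$ is attainable, then $r/(4+2V)$ is Hellinger certifiable.*

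*(iii) The factor $L_{\mathcal M}^2$ in (i) cannot be replaced by $o((\log\log|\mathcal M|)^2)$.*

The proof is in Appendix C.

## 6 Concluding Remarks

For Gaussian arms, the attainable error exponents of every pure exploration problem are described by certificates up to a factor $(1+o(1))\log^2K$, and this factor is exact in the worst case. Designing a nearly optimal fixed budget algorithm thus reduces to a static optimization problem.

Our results concern exponents attained simultaneously over a class of instances. They do not address the single-instance bound conjectured by Faizal and Nair (2022). Beyond Gaussian arms, our bounds also differ by the factors $\kappa$ and $\gamma^2$, and we have not shown that these are necessary. Finally, computing certificates may be hard for a given problem. Efficient certificates for constrained Markov decision processes would be a natural next step.

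## A Proofs of the lower bounds

We give each arm its own sequence of independent samples, which the algorithm reads in order. By adding ignored pulls, we may assume that exactly $T$ pulls are made.

### A.1 Proof of Theorem 1

Fix $\lambda\in\Theta^K$, and let $\mathbb Q$ be the law under which arm $i$ has distribution $G_{\lambda(i)}$. Let $W_T$ be the vector of pull proportions. The pair $(W_T,\hat a)$ lies in a compact metric space, so its law under $\mathbb Q$ converges weakly along a subsequence to some $\pi$. Choose $(w,a)$ in the support of $\pi$. This choice does not depend on $\nu$.

Now fix $\nu\in\mathcal M$, $0\le x<r(\nu,a)$ and $\epsilon>0$. Put $k_i=\mathrm{KL}(G_{\lambda(i)},\nu(i))$, which is finite by (3). The set
$$U=\{(w',a'):\ \|w'-w\|_\infty<\epsilon,\ r(\nu,a')>x\}$$
is an open neighbourhood of $(w,a)$. Along the subsequence, therefore, $\liminf\mathbb Q((W_T,\hat a)\in U)\ge\pi(U)>0$.

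Let $S_i(n)$ be the log-likelihood ratio of $G_{\lambda(i)}$ against $\nu(i)$ on the first $n$ samples of arm $i$. By the strong law, $\max_{n\le T}|S_i(n)-nk_i|/T\to0$ almost surely under $\mathbb Q$. Put $c=\sum_i(w(i)+\epsilon)k_i+\epsilon$. For large $T$ in the subsequence, with $\mathbb Q$-probability at least $\pi(U)/2$, the pair $(W_T,\hat a)$ lies in $U$ and the log-likelihood ratio of the observed samples is at most $cT$. Changing measure on this event gives
$$\mathbb P_\nu\big(r(\nu,\hat a)>x\big)\ge\tfrac12\pi(U)e^{-cT}.$$
Since $r$ is attained, $x\le c$. Letting $\epsilon\to0$ and $x\to r(\nu,a)$ gives
$$r(\nu,a)\le\sum_iw(i)k_i\le\kappa\|\lambda-\mu(\nu)\|_w^2 .$$
This is trivial when $r(\nu,a)=0$, so it holds for all $\nu$. ∎

### A.2 Drifting arms

Consider scalar Gaussian arms. They have variance $1/2$, so their relative entropy is the squared difference of means. Fix $h>0$ and $0<t_0<t_1\le1$, and put
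$$L=\log\frac{t_1}{t_0},\qquad\varphi(t)=\min\Big\{1,\frac{(\log(t/t_0))_+}{L}\Big\},\qquad\varphi_j=T\int_{(j-1)/T}^{j/T}\varphi(t)\,dt .$$
For $\sigma\in\{-1,1\}^K$, let $\mathbb Q_\sigma$ be the law under which the $j$-th sample of arm $i$ has mean $h\sigma_i\varphi_j$. This mean is zero for $j\le t_0T$.

Given pull counts $n=(n_i)$ summing to $T$ and a set $S\subseteq[K]$, define a stationary instance $\mu^{\sigma,n,S}$ with means $h\sigma_i\xi_i$, as follows.

- For $i\in S$, let $\xi_i=1$.
- For $i\notin S$, let $\xi_i$ be the average of $\varphi$ over $(0,n_i/T]$, rounded down to a multiple of $1/K$. Take $\xi_i=0$ if $n_i=0$.

In particular, $\xi_i=0$ whenever $i\notin S$ and $n_i\le t_0T$. All these instances lie in the grid $\mathcal G=\{hj/K:\ j\in\mathbb Z,\ |j|\le K\}^K$.

**Lemma 10.** *Fix an algorithm with a finite answer set, and fix $C\ge0$. Suppose that for every $T$ there are $\sigma$, $n$, $a$ and $S$ with $|S|\le C$, such that $a$ is wrong for $\mu^{\sigma,n,S}$ and*
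$$p:=\mathbb Q_\sigma(\text{the pull counts are }n,\ \hat a=a)\ge\frac1{2|\mathcal A|(T+1)^K}.$$
*Then on some instance in $\mathcal G$ the error exponent is at most $c:=h^2(L^{-2}+K^{-2}+Ct_1)$.*

*Proof.* The displayed event depends only on the algorithm's internal randomness and the first $n_i$ samples of each arm $i$. On these samples, the log-likelihood ratio of $\mathbb Q_\sigma$ against $\mu^{\sigma,n,S}$ is Gaussian under $\mathbb Q_\sigma$, with mean $k$ and variance $2k$. By Jensen's inequality,
$$k=h^2\sum_i\sum_{j\le n_i}(\varphi_j-\xi_i)^2\le h^2\sum_iT\int_0^{n_i/T}(\varphi(t)-\xi_i)^2dt .$$

An arm in $S$ contributes at most $Tt_1$ to the last sum. For any other arm with $n_i>0$, let $U$ be uniform on $(0,1)$. The variable $\varphi(Un_i/T)$ is a $(1/L)$-Lipschitz function of $\log U$, which has variance $1$. So its variance is at most $L^{-2}$, and the arm contributes at most $n_i(L^{-2}+K^{-2})$. Hence $k\le cT$.

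The log-likelihood ratio exceeds $k+2\sqrt{k\log(2/p)}$ with probability at most $p/2$. The error probability on $\mu^{\sigma,n,S}$ is therefore at least
$$\frac p2\exp\Big(-cT-2\sqrt{cT\log(2/p)}\Big)=e^{-cT-o(T)} .$$
Since $\mathcal G$ is finite, one instance occurs for infinitely many $T$. ∎

### A.3 Proof of Theorem 2

We construct a family of patterns such that every vector of means matches some pattern, yet even a weakly matching pattern is hard to find. The sparsity argument is of the kind used for random unsatisfiable formulas by Chvátal and Szemerédi (1988).

Fix an integer $q\ge8$ with $7/q\le\epsilon$, and set
$$\eta=1/q,\qquad g=2q+1,\qquad\beta=(4g)^{-q},\qquad C=q\lceil\log^2K\rceil .$$
Let $\mathcal V=\{-1,-1+\eta,\dots,1\}$, which has $g$ elements. A *pattern* is a pair $(S,z)$ with $S\subseteq[K]$, $|S|=C$ and $z\in\mathcal V^S$.

**Step 1: the answers.** Draw $Kg^{C+1}$ patterns independently and uniformly. We claim that, with positive probability, the list has two properties.

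(A) Every $x\in\mathcal V^K$ satisfies $x|_S=z$ for some listed pattern.

(B) For each $U\subseteq[K]$ with $|U|\le\beta K$, at most $5K$ listed patterns have $|S\cap U|\ge\eta C$.

Property (A) fails with probability at most
$$g^K(1-g^{-C})^{Kg^{C+1}}\le(ge^{-g})^K\le e^{-K}.$$
For a fixed $U$ as in (B), a random pattern has $|S\cap U|\ge\eta C$ with probability at most $2^C\beta^{\eta C}=(2g)^{-C}$. The number of such patterns is binomial with mean at most $Kg2^{-C}\le K$. It exceeds $5K$ with probability at most $(e/5)^{5K}\le e^{-3K}$. There are at most $2^K$ sets $U$, and $e^{-K}+2^Ke^{-3K}<1$. This proves the claim.

Fix such a list as the answer set. Write $[y]$ for the projection of $y$ onto $[-1,1]$. Declare $(S,z)$ correct for $\mu$ if
$$\frac1C\sum_{i\in S}([\mu(i)]-z_i)^2\le1-5\eta .$$

**Step 2: certificates.** Given $\lambda\in\mathbb R^K$, property (A) gives a pattern with $|[\lambda(i)]-z_i|\le\eta$ for all $i\in S$. Let $w$ be uniform on $S$. The projection is 1-Lipschitz, so if this pattern is wrong for $\mu$, then
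$$\|\lambda-\mu\|_w^2\ge\big(\sqrt{1-5\eta}-\eta\big)^2\ge1-7\eta\ge1-\epsilon .$$
This proves the first assertion. Taking $\lambda=\mu$ shows that every instance has a correct answer.

**Step 3: the returned pattern is nearly uncorrelated with the drift.** Take $h=1$, $t_0=2/(\beta K)$ and $t_1=1/(C\log^3K)$. Draw $\sigma$ uniformly and run the algorithm under $\mathbb Q_\sigma$.

*Open* arm $i$, revealing $\sigma_i$, just before its pull number $\lfloor t_0T\rfloor+1$. After the algorithm answers, open the remaining arms of the returned pattern one at a time. For large $K$, at most $1/t_0+C\le\beta K$ arms are opened. Samples from unopened arms do not depend on their signs. Conditionally on everything observed or revealed so far, those signs therefore remain independent and uniform.

A pattern becomes *active* when $\eta C$ of its arms have been opened. By (B), at most $5K$ patterns become active, and the returned pattern is among them. Order them by activation time, breaking ties by their position in the list.

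Condition on the history at the $j$-th activation, if it occurs. By Hoeffding's inequality, the sum of $\sigma_iz_i$ over the unopened arms of that pattern exceeds $\eta C$ with probability at most $e^{-\eta^2C/2}$. Its opened arms contribute at most $\eta C$. For large $K$, we have $5Ke^{-\eta^2C/2}\le1/2$. So with probability at least $1/2$, the returned pattern satisfies $\sum_{i\in S}\sigma_iz_i\le2\eta C$, and hence
$$\frac1C\sum_{i\in S}(\sigma_i-z_i)^2\ge1-4\eta .\tag{8}$$

**Step 4: conclusion.** For each $T$, fix a $\sigma$ for which (8) has $\mathbb Q_\sigma$-probability at least $1/2$. There are at most $(T+1)^K$ count vectors. So some count vector $n$ and some pattern $(S,z)$ satisfying (8) meet the probability bound of Lemma 10. The instance $\mu^{\sigma,n,S}$ equals $\sigma$ on $S$, so the pattern is wrong for it. Since $L=(1-o(1))\log K$, the lemma gives an instance in $\mathcal G$ with exponent at most
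$$L^{-2}+K^{-2}+\log^{-3}K=\frac{1+o(1)}{\log^2K}.\qquad∎$$

### A.4 Proof of the second bound in Theorem 8(ii)

Fix all attributes other than the second at common values, with any other constraints satisfied with margin $\epsilon$. Their samples are then independent noise, which we treat as internal randomness. If $X_2$ is the second coordinate of a sample, then $\sqrt{a_2}(X_2-\tau_2)+\epsilon$ is a scalar Gaussian sample. Mean $0$ corresponds to $v=-\epsilon$, and mean $2\epsilon$ to $v=\epsilon$.

Take $h=2\epsilon$, $\sigma=(1,\dots,1)$, $t_0=2/K$ and $t_1=\log^{-3}K$. Let $(n,a)$ be a most likely outcome under $\mathbb Q_\sigma$.

- If $a$ is an arm, take $S=\{a\}$. Then $v(a)=\epsilon$ in $\mu^{\sigma,n,S}$.
- If $a=\bot$, take $S=\emptyset$. Fewer than $K/2$ arms have $n_i>t_0T$, so at least half have $v=-\epsilon$.

In both cases $a$ is a gross error. Lemma 10 with $C=1$ gives the bound. ∎

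## B Proofs for Section 4

### B.1 Proof of Lemma 6

While a batch supplies the current estimate $\lambda(i)$, the counter $c(i)$ is below $1$ before each use and increases by at most $1$. So the weights $w_s(i)$ placed on that batch sum to at most $2$. Hence
$$\sum_s\|\lambda_s-\mu\|_{w_s}^2\le\frac{2Z_0}{n}\le\frac{4NZ_0}{T_0}.\qquad∎$$

### B.2 Proof of Lemma 7

Put $u=T_1/\Lambda$, so that $m_kn_k=u$ for all $k\le\ell$. For $k\ge2$, put
$$\rho_k=\frac{n_k-n_{k-1}}{n_{k-1}}=\frac{m_{k-1}}{m_k}-1 .$$

**Step 1: movement of the averages costs energy.** For every allocation $w$ and $j\le\ell$, we claim that
$$\sum_{k=2}^j\frac{n_k}{\rho_k}\|\bar y_k-\bar y_{k-1}\|_w^2+n_j\|\bar y_j-\mu\|_w^2\le\gamma^2\sum_{k=1}^j(n_k-n_{k-1})\|y_k-\mu\|_w^2 .\tag{9}$$
For an inner product norm, (9) is an equality. It follows by summing, over $2\le k\le j$, the variance decomposition
$$n_{k-1}\|\bar y_{k-1}-\mu\|_w^2+(n_k-n_{k-1})\|y_k-\mu\|_w^2=n_k\|\bar y_k-\mu\|_w^2+\frac{n_k}{\rho_k}\|\bar y_k-\bar y_{k-1}\|_w^2 .$$

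For a general norm, let $\psi(t)=y_k-\mu$ on $(n_{k-1},n_k]$ for $k\le j$, and $\psi(t)=0$ for $t>n_j$. Let $\bar\psi(t)=\frac1t\int_0^t\psi$. Then
$$\psi(t)-\bar\psi(t)=\begin{cases}0,&t\le n_1,\\ \frac{n_{k-1}}t(y_k-\bar y_{k-1}),&n_{k-1}<t\le n_k,\ 2\le k\le j,\\ -\frac{n_j}t(\bar y_j-\mu),&t>n_j.\end{cases}$$
Since $\bar y_k-\bar y_{k-1}=\frac{n_k-n_{k-1}}{n_k}(y_k-\bar y_{k-1})$, the left side of (9) equals $\int_0^\infty\|\psi-\bar\psi\|_w^2$. Hardy's inequality, applied to the scalar function $\|\psi\|_w$, gives $\int\|\bar\psi\|_w^2\le4\int\|\psi\|_w^2$. Minkowski's inequality now gives (9) with $\gamma=3$.

**Step 2: the average score.** Define
$$|z|_k^2=\frac1{m_k}\sum_{s\in A_k}\|z\|_{w_s}^2,\qquad d_k=|\bar y_k-\bar y_{k-1}|_k,\qquad e=|\bar y_\ell-\mu|_\ell .$$
Apply (9) to each candidate $s$, with $w=w_s$ and with $j$ its last phase. Summing over $s$ and dropping nonnegative terms gives
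$$\sum_{k=2}^\ell\frac{d_k^2}{\rho_k}+e^2\le\frac{\gamma^2Z_1}u .\tag{10}$$

Let $F_k$ be the average of $f_s(\bar y_k)$ over $s\in A_k$. Since $u|y_1-\mu|_1^2\le Z_1$, the Lipschitz property gives
$$F_1\le\frac1N\sum_sf_s(\mu)+\sqrt{Z_1/u}.$$
Rejecting the largest scores does not increase the average. Replacing $\bar y_{k-1}$ by $\bar y_k$ then increases it by at most $d_k$. Thus $F_k\le F_{k-1}+d_k$. Finally, since $m_\ell=2$,
$$f_{s^*}(\mu)\le F_\ell+\|\bar y_\ell-\mu\|_{w_{s^*}}\le F_\ell+\sqrt2\,e .$$
By (10) and the Cauchy–Schwarz inequality,
$$\sum_{k=2}^\ell d_k+\sqrt2\,e\le\gamma\sqrt{\Lambda'Z_1/u}.$$
Adding these bounds proves the lemma, because $(1+\gamma\sqrt{\Lambda'})/\sqrt u=B/\sqrt{T_1}$. ∎

### B.3 Proof of Theorem 5

Let $B$ be the constant of the SR schedule for $4m$ candidates, and put $D=K+8mK$. Define $T_0$ and $T_1$ as before, and run Stage 1 with $N=4mK$.

Split the candidates into groups of exactly $K$ that share an answer, discarding fewer than $K$ candidates for each answer. There are at most $4m$ groups. Give a group $S$ the allocation and score
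$$w_S=\frac1K\sum_{s\in S}w_s,\qquad f_S(y)=\Big(\frac1K\sum_{s\in S}\|\lambda_s-y\|_{w_s}^2\Big)^{1/2}.$$
By Minkowski's inequality, $f_S$ is 1-Lipschitz for $\|\cdot\|_{w_S}$. Run Stage 2 on the groups with the SR schedule, whose constant is at most $B$. If there are fewer than two groups, return any answer. The budget is respected, and (6) holds.

Suppose the output is wrong and $R=R(\nu)>0$. We claim that
$$\sqrt R\le4\sqrt{Z_0/T_0}+B\sqrt{Z_1/T_1},$$
where $Z_1=0$ if Stage 2 is skipped. This is immediate if $4Z_0/T_0\ge R/4$.

Otherwise, Lemma 6 and (5) show that at most $N/4$ candidates have wrong answers. Fewer than $mK=N/4$ correct candidates are discarded. So at least $N/2$ candidates are retained, and they form at least two groups. The average of $f_S(\mu)^2$ over the groups is then at most $8Z_0/T_0$. The surviving group has a wrong answer, so $f_S(\mu)\ge\sqrt R$ for that group. Lemma 7 proves the claim.

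As in (7), it follows that $R\le4P_{4m}Z/(T-D)$. The theorem follows from (6). ∎

## C Proof of Theorem 9

**Part (i).** Take densities $p_G$ with respect to a common dominating measure, and set $\mu(G)=\sqrt{p_G/2}\in L^2$. Then $\|\mu(G)-\mu(G')\|^2=H^2(G,G')$, so Lemma 7 applies with $\gamma=1$. Write $H_w^2(\lambda,\nu)=\sum_iw(i)H^2(\lambda(i),\nu(i))$. As in Section 2, certificates can be chosen measurably in the mixture weights.

Let $N=\lceil32\log(2|\mathcal M|)\rceil$ and use the halving schedule, so that $\ell=L_{\mathcal M}-1$. Put $T_0=T_1=\lfloor(T-\ell)/2\rfloor\ge(T-L_{\mathcal M})/2$.

*Proposing candidates.* In round $t\le T_0$, let $\pi_t(\nu')$ be proportional to the square root of the likelihood of $\nu'$ on the past samples. Let $\lambda_t$ be the corresponding mixture and $(w_t,a_t)$ its certificate. Pull one arm drawn from $w_t$.

Put $l_t(\nu')=H_{w_t}^2(\lambda_t,\nu')$. For the true instance $\nu$, put $Z_0=\sum_{t\le T_0}l_t(\nu)$. Let $M_t$ be the sum over $\nu'\in\mathcal M$ of the square root of the likelihood ratio of $\nu'$ to $\nu$ after $t$ rounds. Then $M_0=|\mathcal M|$ and $M_t\ge1$. By convexity of $H^2$,
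$$\mathbb E[M_t\mid\text{past}]=M_{t-1}\Big(1-\sum_{\nu'}\pi_t(\nu')H_{w_t}^2(\nu',\nu)\Big)\le M_{t-1}e^{-l_t(\nu)} .$$
Thus $M_t\exp(\sum_{j\le t}l_j(\nu))$ is a supermartingale, and $\mathbb Ee^{Z_0}\le|\mathcal M|$.

*Thinning.* Call $t$ *bad* for $\nu'$ if $l_t(\nu')$ exceeds eight times its average over the $T_0$ rounds. At most one eighth of the rounds are bad for any given $\nu'$. Among $N$ independent uniform indices, more than $N/4$ are bad for $\nu'$ with probability at most $e^{-N/32}\le1/(2|\mathcal M|)$, by Hoeffding's inequality. So some list of $N$ indices has at most $N/4$ bad entries for every $\nu'\in\mathcal M$. The algorithm keeps the first such list, which it can find without further pulls.

*Rejection.* Run Stage 2 on these $N$ candidates, with the following way of producing $y_k$. Let $\bar w$ be the average of $w_s$ over $A_k$. Pull $n=\lceil m_k(n_k-n_{k-1})\rceil$ arms drawn independently from $\bar w$. Set $y_k=\mu(\hat\nu)$, where $\hat\nu\in\mathcal M$ maximizes the likelihood of these samples. This stage uses at most $T_1+\ell$ pulls.

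By Markov's inequality for the square root of the likelihood ratio, conditionally on the past,
$$\mathbb P(\hat\nu=\nu')\le\big(1-H_{\bar w}^2(\nu',\nu)\big)^n\le e^{-nH_{\bar w}^2(\nu',\nu)} .$$
The contribution $Y_k$ of phase $k$ to $Z_1$ is at most $nH_{\bar w}^2(\hat\nu,\nu)$. Hence $\mathbb P(Y_k\ge z\mid\text{past})\le|\mathcal M|e^{-z}$, which gives $\mathbb E[e^{Y_k/2}\mid\text{past}]\le2\sqrt{|\mathcal M|}$. With $Z=Z_0+Z_1$, we obtain
$$\mathbb Ee^{Z/2}\le(4|\mathcal M|)^{L_{\mathcal M}/2}.\tag{11}$$

*The error bound.* Fix $x>0$ and define the capped scores $f_s(y)=\min\{\sqrt x,\|\mu(\lambda_s)-y\|_{w_s}\}$. Capping preserves the Lipschitz property and does not reverse the order of any two scores, so Lemma 7 applies. If $r(\nu,\hat a)\ge x$, then $f_{s^*}(\mu)=\sqrt x$. Using the thinning property,
$$\sqrt x\le\frac{\sqrt x}4+\sqrt{\frac{8Z_0}{T_0}}+B\sqrt{\frac{Z_1}{T_1}},\qquad\text{so}\qquad Z\ge\frac{9xT_0}{16(8+B^2)} .$$
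We have $L_{\mathcal M}\ge7$ and $B^2\le\frac12L_{\mathcal M}(1+\sqrt{L_{\mathcal M}})^2$. These give $8+B^2\le\frac98L_{\mathcal M}^2$. Hence $Z\ge x(T-L_{\mathcal M})/(4L_{\mathcal M}^2)$, and (11) proves (i).

**Part (ii).** Run the proof of Theorem 1 with arm distributions $\lambda(i)$. It gives a pair $(w,a)$ with $r(\nu,a)\le\sum_iw(i)\mathrm{KL}(\lambda(i),\nu(i))$ for all $\nu$. Since $d\lambda(i)/d\nu(i)\le e^V$, inequality (4) bounds each divergence by $(4+2V)H^2(\lambda(i),\nu(i))$.

**Part (iii).** Take the problem of Theorem 2 with $\epsilon=1/2$, and restrict it to the grid $\mathcal M=\mathcal G$. Then $|\mathcal M|=(2K+1)^K$, so $\log\log|\mathcal M|=(1+o(1))\log K$. The hard instance in Appendix A.3 lies in $\mathcal G$. Every algorithm therefore has exponent $O(1/\log^2K)$ somewhere in $\mathcal M$.

It remains to give Hellinger certificates at a constant rate. For a mixture $\lambda$, let $\lambda'(i)$ be the grid value whose Gaussian is closest to $\lambda(i)$ in Hellinger distance. For $\nu\in\mathcal M$, the triangle inequality gives
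$$H^2(\lambda(i),\nu(i))\ge\frac14\Big(1-e^{-(\lambda'(i)-\mu(i))^2/4}\Big)\ge\frac{(\lambda'(i)-\mu(i))^2}{32},$$
where the last step uses $|\lambda'(i)-\mu(i)|\le2$. The certificate at $\lambda'$ from Theorem 2 then shows that $\frac1{64}\mathbf 1\{a\notin J(\nu)\}$ is Hellinger certifiable. ∎
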